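# A Short Proof of the Facet Theorem for Projection onto the Check Polytope

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear programming (LP) decoders based on the alternating direction method of multipliers (ADMM) repeatedly project a real vector onto a check polytope. Zhang and Siegel proved that if the vector, after clipping to the unit hypercube, violates a parity inequality, then its projection lies on the facet of that inequality. In this paper, we give a short, self-contained proof of this theorem for every check degree. After a reflection of coordinates, we write down the projection and verify it with one chain of inequalities. The proof needs neither the complete inequality description of the polytope nor the uniqueness of the violated inequality. Under the same hypothesis, it also yields the formula by which the projection is computed.**

## I. Introduction

LP decoding of low-density parity-check (LDPC) codes was introduced by Feldman *et al.* [1], and Barman *et al.* [2] showed how to carry it out by ADMM. The costly step of their decoder is the Euclidean projection onto the check polytope. Zhang and Siegel [3] accelerated this step by clipping the input to the unit hypercube and searching for a violated parity inequality with the method of [4]. Their main result [3, Th. 3], which we call the *facet theorem*, says that such an inequality is tight at the projection. Their proof is by contradiction. It relies on the description of the check polytope by inequalities [1], [5] and on a theorem of Taghavi and Siegel [6] about violated inequalities.

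G. Zhang *et al.* [7] related the same projection to a projection onto the probability simplex. According to the account in [8], they did so through the "two-slice" representation of [2]. Wasson and Draper [8] combined the approaches of [3] and [7] by means of a reflection of coordinates, and their correctness proof starts from the conclusion of the facet theorem. Gensheimer *et al.* [9] extended the theorem to the odd parity polytope by reusing the proof in [3].

In this paper, we prove the facet theorem directly from the definition of the polytope. We borrow the reflection from [7], [8] and the classical shift-and-threshold form of the simplex projection (see [10], [11]). Our contribution is to observe that a violated inequality makes the shift positive, and that the usual optimality certificate for the simplex is then valid on the entire reflected polytope. The only facts about parity that we need after reflecting are that one is odd and zero is not.

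Section II fixes the notation, and Section III contains the proof. We compare it with earlier arguments in Section IV and conclude in Section V.

## II. Formulation of the Projection Problem

### A. Check Polytope

Let $d\ge 1$ and $[d]=\{1,\dots,d\}$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_1,\dots,\mathbf e_d$ for the unit vectors of $\mathbb R^d$. Inequalities between vectors are coordinatewise.

*Definition 1:* The *check polytope* $\mathcal P_d$ is the convex hull of the even-weight vectors in $\{0,1\}^d$. The *odd parity polytope* $\mathcal Q_d$ is the convex hull of the odd-weight vectors.

For a nonempty closed convex set $\mathcal X$, let $\Pi_{\mathcal X}(\mathbf u)$ be the point of $\mathcal X$ nearest to $\mathbf u$ in the Euclidean norm. In each ADMM iteration, a check of degree $d$ evaluates $\Pi_{\mathcal P_d}(\mathbf u)$ for some $\mathbf u\in\mathbb R^d$. The projection $\Pi_{[0,1]^d}$ onto the hypercube *clips* each coordinate $u_i$ to $\min\{1,\max\{u_i,0\}\}$.

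### B. Cutting Sets

For $V\subseteq[d]$, let $\boldsymbol\theta_V$ have entries $+1$ on $V$ and $-1$ elsewhere. When $|V|$ is odd, the *parity inequality* of $V$ is $\boldsymbol\theta_V^T\mathbf x\le |V|-1$. It is tight on the set

$$\mathcal F_V=\left\{\mathbf x\in[0,1]^d \;\middle|\; \boldsymbol\theta_V^T\mathbf x=|V|-1\right\}.$$

Following [3], we call $V$ a *cutting set* for $\mathbf z\in[0,1]^d$ if $|V|$ is odd and $\boldsymbol\theta_V^T\mathbf z>|V|-1$.

## III. Projection onto the Check Polytope

### A. Reflection of Coordinates

Fix $V\subseteq[d]$ with $|V|$ odd. As in [8], let $R:\mathbb R^d\to\mathbb R^d$ replace $x_i$ by $1-x_i$ for each $i\in V$ and leave the other coordinates alone. This map preserves distances and is its own inverse, so it carries nearest points to nearest points. It maps the hypercube onto itself, and therefore commutes with clipping. Denote the probability simplex by

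$$\Delta_d=\left\{\mathbf x\ge \mathbf 0 \;\middle|\; \mathbf 1^T\mathbf x=1\right\}=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_d\}.$$

*Proposition 1:* We have $R(\mathcal P_d)=\mathcal Q_d$ and $R(\mathcal F_V)=\Delta_d$. Moreover,

$$\Delta_d\subseteq\mathcal Q_d\subseteq\left\{\mathbf y\ge\mathbf 0 \;\middle|\; \mathbf 1^T\mathbf y\ge1\right\}.\tag{1}$$

*Proof:* The affine map $R$ flips an odd number of bits of a binary vector, which gives the first equality. The second follows from the identity

$$\mathbf 1^TR(\mathbf x)=|V|-\boldsymbol\theta_V^T\mathbf x.\tag{2}$$

The inclusions hold because each $\mathbf e_i$ has odd weight and each odd weight is at least one. ∎

### B. The Facet Theorem

The idea is to raise all coordinates of the reflected input by the same amount until their positive parts sum to one.

*Theorem 2 (Th. 3 in [3]):* Let $\mathbf u\in\mathbb R^d$, and let $V$ be a cutting set for $\mathbf z=\Pi_{[0,1]^d}(\mathbf u)$. Then $\Pi_{\mathcal P_d}(\mathbf u)\in\mathcal F_V$.

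*Proof:* Put $\mathbf a=R(\mathbf u)$. By Proposition 1, we must show that $\Pi_{\mathcal Q_d}(\mathbf a)\in\Delta_d$.

Clipping $\mathbf a$ gives $R(\mathbf z)$, whose coordinates sum to less than one by (2). Hence no $a_i$ reaches $1$, and $\sum_i\max\{a_i,0\}<1$. The function $t\mapsto\sum_i\max\{a_i+t,0\}$ is continuous and tends to infinity with $t$, so it equals $1$ at some $\nu>0$. Define $\mathbf x$ by

$$x_i=\max\{a_i+\nu,0\},\qquad i\in[d].\tag{3}$$

Then $\mathbf x\in\Delta_d\subseteq\mathcal Q_d$. Also $x_i-a_i\ge\nu$ for all $i$, with equality whenever $x_i>0$. By (1), every $\mathbf y\in\mathcal Q_d$ therefore satisfies

$$(\mathbf x-\mathbf a)^T\mathbf y\;\ge\;\nu\,\mathbf 1^T\mathbf y\;\ge\;\nu\;=\;(\mathbf x-\mathbf a)^T\mathbf x.\tag{4}$$

Consequently, if $\mathbf y\ne\mathbf x$, then

$$\|\mathbf y-\mathbf a\|_2^2-\|\mathbf x-\mathbf a\|_2^2=\|\mathbf y-\mathbf x\|_2^2+2(\mathbf x-\mathbf a)^T(\mathbf y-\mathbf x)>0.$$

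Thus $\Pi_{\mathcal Q_d}(\mathbf a)=\mathbf x\in\Delta_d$. ∎

The proof has also computed the projection. Undoing the reflection gives formula (19) of [3].

*Corollary 3:* Under the hypotheses of Theorem 2, there is a $\nu^*>0$ for which

$$\mathbf x^*=\Pi_{[0,1]^d}(\mathbf u-\nu^*\boldsymbol\theta_V)$$

lies in $\mathcal F_V$. For every real $\nu^*$ such that $\mathbf x^*\in\mathcal F_V$, we have $\mathbf x^*=\Pi_{\mathcal P_d}(\mathbf u)$.

*Proof:* Since $R(\mathbf u-\nu^*\boldsymbol\theta_V)=\mathbf a+\nu^*\mathbf 1$, we have $R(\mathbf x^*)=\Pi_{[0,1]^d}(\mathbf a+\nu^*\mathbf 1)$. For $\nu^*=\nu$, this is the vector $\mathbf x$ in (3), because no $x_i$ exceeds one. Each coordinate of $R(\mathbf x^*)$ is nondecreasing in $\nu^*$, so any other value giving coordinate sum one gives the same vector. ∎

## IV. Comparison with Earlier Arguments

The proof in [3] supposes that the projection lies off $\mathcal F_V$, joins it to $\mathbf z$ by a segment, and takes the point where the segment crosses $\mathcal F_V$. A coordinatewise comparison shows that this point is closer to $\mathbf u$. To see that it belongs to $\mathcal P_d$, the proof invokes two results:

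1. The box constraints and the $2^{d-1}$ parity inequalities describe $\mathcal P_d$ completely [1], [5].
2. If a point of the hypercube violates one parity inequality, it satisfies all the others strictly [6, Th. 1].

The projection formula then requires a separate analysis of the Karush-Kuhn-Tucker conditions on $\mathcal F_V$.

The proof in Section III involves only the one inequality that is violated. Both results above are replaced by the inclusions (1), which can be read off from the vertices. The geometric fact behind (1), that a parity hyperplane passes through the neighbors of an odd vertex, is well known; see, for example, [12]. The segment argument and the separate optimality analysis are both replaced by (4).

A closely related result concerns the convex hull of all nonzero binary vectors, which is the polytope of a logical OR constraint. Martins *et al.* [13] project onto it by clipping and, if the clipped coordinates sum to less than one, projecting onto the simplex. They justify this with a general "sifting lemma" for convex programs, which they prove using the nonlinear Farkas lemma. That lemma, together with Proposition 1, would also give Theorem 2. The chain (4) makes the lemma unnecessary.

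Since our proof uses $\mathcal Q_d$ only through (1), it applies more widely. Let $V\subseteq[d]$ have any cardinality, and let $\mathbf v$ be the binary vector with support $V$. Suppose that $\mathcal C\subseteq\{0,1\}^d$ omits $\mathbf v$ but contains the $d$ vectors at Hamming distance one from it. Then $R(\mathcal C)$ omits $\mathbf 0$ and contains every $\mathbf e_i$, so its convex hull satisfies (1). The same proof shows that $\Pi_{\operatorname{conv}\mathcal C}(\mathbf u)\in\mathcal F_V$ whenever $\boldsymbol\theta_V^T\Pi_{[0,1]^d}(\mathbf u)>|V|-1$. This covers both the OR polytope and the odd parity version in [9, Th. 2(iv)].

The facet theorem does not address inputs with no cutting set. For those, the algorithm of [3] returns the clipped vector, and that branch still rests on the inequality description of $\mathcal P_d$.

## V. Conclusion

We have given a self-contained proof that a parity inequality violated by the clipped input is tight at the projection onto the check polytope. The proof consists of a reflection, the choice of a positive shift, and the inequalities (4). It establishes the facet theorem and the projection formula of [3] together, for every check degree.
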